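# On the Capacity Asymptotics of Diffusion Channels with Ligand Receptor Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a complete molecular link. It consists of a point source with a peak-limited emission rate, deterministic diffusion over a positive background concentration, and $N$ two-state ligand receptors observed in continuous time. Two sharp laws are proved, each valid with and without feedback. In the plane without degradation, the capacity is zero for every $N$. There, the number of nats that can be sent with vanishing error in time $T\to\infty$ is asymptotic to $\theta Nk_-T\log\log\log T/\log T$, where $k_-$ is the unbinding rate and $\theta\approx0.216$. In three dimensions, or in the plane with degradation, the capacity grows as $\log^3N$, and we determine it up to $O(\log N(\log\log N)^2)$. This fixes the number of receptors needed for a large rate within a factor $1+o(1)$. An explicit on–off input, whose pulse onsets are random-matrix eigenvalues, attains the expansion.

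## I. Introduction

A cell that signals to another controls the rate at which it releases molecules. The receiving cell sees the binding and unbinding of its receptors. Diffusion lies between them and smooths the signal. Both the medium and the receptors have memory, and the receptors are nonlinear.

Capacity results have mostly treated these components separately. Memoryless receptors are studied in [2], and a simplified model of the diffusion memory in [3]. Computable bounds for a finite-memory filter followed by a Poisson counter are given in [4]. For the cascade of diffusion and receptors, a numerical estimate appears in [5]. See [6] for a survey.

The closest works are [1], [7] and [8]. Thomas and Eckford found the capacity of one Markov receptor [7]. For two-level inputs and short time steps, they found that $N$ receptors have $N$ times this capacity, and noted that a physical concentration cannot vary as fast as that result requires [8]. Tahmasbi and Fekri [1] wrote down the whole link, with the planar diffusion kernel, and bounded the support of the optimal i.i.d. input for $N$ receptors. They took the concentration at the receiver as the input, while cautioning that the transmitter's constraints might not translate into the ones they assumed.

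Here we keep the constraint at the transmitter and assume a positive background concentration. For the planar kernel of [1], Theorem 1 shows that the capacity is zero and gives the exact sublinear growth of the transmissible information. When molecules escape or decay, Theorem 2 gives the capacity for large $N$, with an error that vanishes per transmitted pulse. Both converses allow feedback.

Several ideas are borrowed. The rare bursts of Theorem 1 follow the theory of capacity per unit cost [9]. The cubic order in Theorem 2 is what Gaussian water-filling suggests for the attenuation familiar from coaxial cables [10]. The substance of that theorem is its lower-order terms and its matching converse for saturating receptors. Two-level signaling over peak-limited Gaussian filter channels is studied in [11], [12]. Our converse adapts the Jeffreys mixture method [13]. Our volume computation uses classical moment theory [14], [15], in the manner of [16], [17].

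Section II fixes notation and describes the medium. Section III defines the channel, and Section IV contains the results. Three lemmas are proved in the Appendix.

## II. Notations and Preliminaries

Logarithms are natural, and $\operatorname{TV}(f)$ is the total variation of $f$. Constants in $O(\cdot)$ may depend on the physical parameters, but never on the code or the input. In Theorem 1 they may also depend on $N$.

The medium is $\mathbb R^d$ with $d\in\{2,3\}$. It has diffusion coefficient $D>0$ and degradation rate $\lambda\ge0$. The receiver is at distance $r>0$. The source emits at rate $Ax(t)$, where $A>0$, $0\le x\le1$, and $x(t)=0$ for $t<0$. By Fick's law, the concentration at the receiver is
$$c=c_0+g*x,\qquad g(t)=\frac{A}{(4\pi Dt)^{d/2}}\exp\Big(-\frac{r^2}{4Dt}-\lambda t\Big),\quad t>0. \tag{1}$$
We assume throughout that the background $c_0$ is positive. This corresponds to the positive minimum binding probability in [1], [7]. As in [1], the concentration is a deterministic function of the emission, and binding does not deplete it.

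The kernel of [1] is the case $d=2$, $\lambda=0$. In all other cases $M=\int g$ is finite, and we call the medium *clearing*.

For a clearing medium, put $q=\sqrt{(\lambda+i\omega)/D}$. The Fourier transform $G(\omega)$ of $g$ is $Ae^{-qr}/(4\pi Dr)$ if $d=3$, and $AK_0(qr)/(2\pi D)$ if $d=2$. In the right half-plane the Bessel function $K_0$ has no zeros, and $K_0(z)=\sqrt{\pi/(2z)}\,e^{-z}(1+O(1/|z|))$ for large $|z|$. Hence, with $s=r\sqrt{2\omega/D}$, we have for all $\omega>0$
$$|G(\omega)|^2\asymp(1+s)^{d-3}e^{-s}, \tag{2}$$
$$\log\frac{|G(\omega)|^2}{\pi e\,\omega}=\log\kappa-(5-d)\Big(\log s+\frac12\Big)-s+O(1/s), \tag{3}$$
where
$$\kappa=\frac{A^2(2e)^{(3-d)/2}\,r^{6-2d}}{(2\pi)^dD^3}.$$

## III. Stochastic Model of the Channel

*1) Input.* A message $W$ is uniform on a finite set $\mathcal W$. Without feedback, $x$ is a function of $W$. With feedback, $x$ is any $[0,1]$-valued process that is predictable from $W$ and the past output.

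*2) Output.* The output $Y$ is the trajectory of the $N$ receptor states on $[0,T]$. The initial state is arbitrary and independent of $W$.

*3) Channel State Transition.* Each unbound receptor binds at rate $k_+c(t)$, and each bound receptor unbinds at rate $k_-$, where $k_\pm>0$. Let $U(t)$ be the number of unbound receptors just before $t$, and let $B(t)$ count the bindings. Then $d\tilde B=dB-k_+Uc\,dt$ defines a martingale. The log-likelihood of a positive concentration path $\gamma$ on an interval is
$$\Lambda(\gamma)=\int\log\gamma\,dB-\int k_+U\gamma\,dt .$$
The Fisher information per unit time of one receptor in equilibrium is
$$J(c)=\frac{k_+k_-}{c\,(k_-+k_+c)}.$$
Note that $\log J$ is convex.

*4) Capacity.*

**Definition 1.** $C(N)$ is the supremum of the rates $\liminf T^{-1}\log|\mathcal W|$ of codes whose average error probability vanishes as $T\to\infty$. The feedback capacity $C_{fb}(N)$ is defined likewise.

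The following probability measure on waveforms will be our input.

**Definition 2.** Let $n\ge1$, $0<p<1$ and $\Delta>0$. Take independent points $\alpha_1,\dots,\alpha_n$ in the unit disc, where $\alpha_k$ has density
$$\frac{2(n-k+1)}{\pi}\,(1-|\alpha|^2)^{2(n-k)+1}.$$
Let $f_{n+1}$ be an independent constant, uniform on the unit circle, and put
$$f_k(z)=\frac{\alpha_k+zf_{k+1}(z)}{1+\bar\alpha_kzf_{k+1}(z)}. \tag{4}$$
Then $\mathcal P_{n,p}$ is the law of the waveform
$$x(t)=\mathbf 1\{|\arg(zf_1(z))|<\pi p\},\qquad z=e^{2\pi it/\Delta},\quad 0\le t<\Delta .$$

Since $zf_1$ is a Blaschke product of degree $n+1$, this waveform has $n+1$ pulses when the ends of the interval are identified. Its duty cycle is $p$. The pulse onsets solve $ze^{i\pi p}f_1(z)=1$. By the Killip–Nenciu theorem [17], their joint density is proportional to $\prod_{a<b}|z_a-z_b|^4$, the eigenvalue law of the circular symplectic ensemble. The proofs do not use this last fact.

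## IV. Results

We first collect four properties of the receptors.

**Proposition 1.** *The following hold for every code, with or without feedback.*

1. *Cut $[0,T]$ into intervals. Let $\pi_i$ be a probability measure on deterministic paths on the $i$th interval, bounded away from $0$ and $\infty$. Then*
$$I(W;Y)\le\sum_i\mathbb E\Big[-\log\int e^{\Lambda_i(\gamma)-\Lambda_i(c)}\,\pi_i(d\gamma)\Big].$$

2. *If $f\ge0$ is bounded, adapted, left-continuous and of bounded variation, then*
$$\mathbb E\int_0^Tf\,k_+Uc\,dt\le Nk_-\,\mathbb E\int_0^Tf\,dt+N\,\mathbb E[f(0)+\operatorname{TV}(f)].$$

3. *In a clearing medium, let $u'=k_--(k_-+k_+c)u$ with $u(0)=1$, and put $j=k_+u/c$. Then $c$, $u$ and $j$ are uniformly Lipschitz and bounded away from $0$ and $\infty$. If $\mathcal F_s$ is the history up to time $s<t$, then*
$$\mathbb E[(U(t)-Nu(t))^2\mid\mathcal F_s]\le N^2e^{-2k_-(t-s)}+O(N).$$

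4. *In a clearing medium, $\int\log j\le\int\log J(c)+1/k_-$ over every interval.*

*Proof.* 1) Take the output law for $c\equiv1$ as reference. Given $W$, the output has density $e^{\Lambda(c)-\Lambda(1)}$, by the likelihood formula for point processes [18]. The product $\prod_i\int e^{\Lambda_i(\gamma)-\Lambda_i(1)}\pi_i(d\gamma)$ is also the density of a probability measure $Q$. Now use $I(W;Y)\le\mathbb E\log(dP_{Y|W}/dQ)$.

2) The left side equals $\mathbb E\int f\,dB$. Bindings equal unbindings minus the increments of $U$. Unbindings have intensity at most $Nk_-$. Integration by parts gives $-\int f\,dU\le N(f(0)+\operatorname{TV}(f))$.

3) We have $c_0\le c\le c_0+M$ and $|c'|\le\|g'\|_1$. Also $u_0\le u\le1$, where $u_0=k_-/(k_-+k_+(c_0+M))$. The process $U-Nu$ has drift $-(k_-+k_+c)(U-Nu)$ and unit jumps at rate $O(N)$. Apply Gronwall's inequality to its second moment.

4) We have $j/J(c)=1-u'/k_-$, whose logarithm is at most $-u'/k_-$. ∎

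For the planar result, define
$$\phi(z)=\log z-1+\frac1z,\qquad \theta=\max_{z>1}\frac{\phi(z)}{z-1}\approx0.216 .$$

**Theorem 1.** *Let $d=2$, $\lambda=0$ and $c_0>0$, and fix $N\ge1$. As $T\to\infty$, there are codes without feedback that have vanishing error probability and*
$$\log|\mathcal W|=(\theta+o(1))\,Nk_-\,\frac{T\log\log\log T}{\log T}. \tag{5}$$
*No codes with vanishing error probability achieve a larger constant, even with feedback. In particular, $C(N)=C_{fb}(N)=0$.*

*Proof.* Write $g(t)=(a/t)e^{-\tau/t}$, with $a=A/(4\pi D)$ and $\tau=r^2/(4D)$. Put $S=T/\log T$ and $\mu=\log\log T$.

**Converse.** Let $\ell=\mu\log\mu$. Define the slow part of the concentration by
$$b=c_0+g_\ell*x,\qquad g_\ell(t)=a\int_0^{1/\ell}e^{-\beta t}d\beta=\frac at(1-e^{-t/\ell}).$$
We show that $c$ is close to $b$ on average, and that $b$ has a short description.

*Step 1: every input raises its own background.* We claim that, uniformly in $x$ and in $0\le s\le\log^2T$,
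$$\int_0^T\frac{x(t-s)}{b(t)}\,dt\le(1+o(1))\frac Sa. \tag{6}$$
Let $\epsilon=c_0/(a\log T)$. For $1/S\le\beta\le\log^{-3}T$, put
$$y_\beta(t)=\epsilon+\beta\int_0^\infty e^{-\beta v}x(t-v)\,dv .$$
Since $y_\beta'=\beta(x+\epsilon-y_\beta)$,
$$\int_0^T\frac{x}{y_\beta}\le T+\frac{\log(1+1/\epsilon)}{\beta}=(1+o(1))T .$$
Also $y_\beta(t)\ge e^{-\beta s}y_\beta(t-s)$, and $\beta s=o(1)$. Over this range of $\beta$, the integral $\Omega=\int d\beta/\beta$ equals $(1-o(1))\log T$, and $b\ge a\int y_\beta\,d\beta/\beta$. Jensen's inequality gives
$$\frac1b\le\frac1{a\Omega^2}\int\frac{d\beta}{\beta y_\beta}.$$
These estimates prove (6).

Now let $q$ be a kernel with $|q(s)|=O(s^{-2})$ for $s\ge\log^2T$. By (6) and $b\ge c_0$,
$$\int_0^T\frac{|q|*x}{b}\le(1+o(1))\|q\|_1\frac Sa+o(S). \tag{7}$$
The kernel $q=g-g_\ell$ qualifies. It satisfies $\|q\|_1\le a\log\ell+O(1)$ and $q(t)\ge-a\min(1/\ell,\tau/t^2)$, so its negative part has integral $o(1)$. Therefore
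$$\frac cb\ge1-o(1),\qquad \int_0^T\frac{|c-b|}{b}\le(1+o(1))S\log\ell . \tag{8}$$
Taking $q=g'$ in (7) then gives $\operatorname{TV}(\log c)=O(S)$.

*Step 2: a description of $b$.* The kernel $g_\ell$ decreases from $a/\ell$, and $|g_\ell'(s)|=O((\ell+s)^{-2})$. Hence $|b'|\le a/\ell$ and $b'\le ax/\ell$. Since $b(T)\ge b(0)$, the bounded function
$$w=\frac{x+\ell|b'|}{b}$$
satisfies $\int_0^Tw=O(S)$ by (6). Moreover $|b(t)-b(t-s)|\le\int_0^sg_\ell$, so
$$b(t-s)/b(t)=O(\log(2+s/\ell)). \tag{9}$$

Set $t_0=0$, and let $t_{i+1}$ be the first integer with $\int_{t_i}^{t_{i+1}}w\ge\mu$. There are $O(S/\mu)$ such times in $[0,T]$. Let $X(t)=\int_0^tx$, and let $\tilde X(t)=\lfloor X(t_i)\rfloor$, where $t_i$ is the last such time before $t$. Define
$$\tilde b=c_0+g_\ell*d\tilde X,$$
taken left-continuous. This process is predictable. The jump times and values of $\tilde X$ are integers in $[0,T]$. So $\tilde b$ belongs to a fixed family whose log-cardinality is
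$$O\big((S/\mu)\log(T\mu/S)\big)=O(S).$$

Between consecutive $t_i$, the integral of $w$ is at most $\mu+O(1)$, so $\log b$ varies by $o(1)$. Thus $R=X-\tilde X$ satisfies $0\le R=O(\mu b)$ and $\int|dR|/b=O(S)$. We have
$$b(t)-\tilde b(t)=\int_0^\infty|g_\ell'(s)|\,\big(R(t)-R(t-s)\big)\,ds .$$
By (9), the function $t\mapsto|R(t)-R(t-s)|/b(t)$ has supremum $O(\mu\log(2+s/\ell))$ and integral $O(sS\log(2+s/\ell))$. Minkowski's inequality yields
$$\sup\frac{|b-\tilde b|}{b}=O(\mu/\ell)=o(1),\qquad\int_0^T\frac{(b-\tilde b)^2}{b^2}=O(S\mu/\ell)=o(S). \tag{10}$$
Finally, $\log\tilde b$ increases only at the $t_i$, each time by $O(\mu/\ell)$. Since $\tilde b\ge\tilde b(0)$, we get $\operatorname{TV}(\log\tilde b)=O(S)$.

*Step 3: the information bound.* Apply Proposition 1.1 with one interval and the uniform measure on the family of Step 2. Since $\tilde b$ is predictable,
$$I(W;Y)\le O(S)+\mathbb E[\Lambda(c)-\Lambda(\tilde b)]=O(S)+\mathbb E\int_0^Tk_+Uc\,\phi(c/\tilde b)\,dt .$$
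For $z\ge1/2$ we have $|z\phi'(z)|\le1$, so $\phi(c/\tilde b)$ has total variation $O(S)$. The identity
$$\phi(zz')=\phi(z)+\phi(z')+(1/z-1)(1/z'-1),$$
together with the pointwise bounds in (8) and (10), gives
$$\phi(c/\tilde b)\le(\theta+o(1))\frac{|c-b|}b+O\Big(\frac{(b-\tilde b)^2}{b^2}\Big).$$
Proposition 1.2, (8) and (10) now give $I(W;Y)\le(\theta+o(1))Nk_-S\log\ell$. Since $\log\ell\sim\log\log\log T$, Fano's inequality completes the converse.

**Achievability.** Now take $\ell=\mu/\log\mu$. Let $z$ attain $\theta$, fix a small $\eta>0$, and put
$$\bar c=\frac{a\log\ell}{z-1},\qquad p=\frac{\bar c}{a\log T},\qquad\Theta=Nk_-\phi(z).$$
Divide time into $n=\lfloor T/\ell\rfloor$ slots $[i\ell,(i+1)\ell)$. In each random codeword, $x=\xi_i$ on slot $i$, where the $\xi_i$ are independent Bernoulli$(p)$ variables. A slot is *active* if $\xi_i=1$. The receiver ignores the first $n/\log T$ slots. In every other slot it uses the *window* left after deleting the first $\ell/\log\ell$ time units.

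Call slot $i$ *regular* if $\xi_{i-1}=0$ and $|\sum_{k=1}^i(\xi_{i-k}-p)/k|\le1$. This event is independent of $\xi_i$. By Chebyshev's inequality it has probability $1-O(p)$. For $k\ge2$, an active slot $i-k$ contributes $a/k+O(k^{-2})$ to the concentration in slot $i$. An active slot contributes $(1+o(1))a\log\ell$ in its own window. So, uniformly over the windows of regular slots,
$$c=(1+o(1))\,\bar c\,z^{\xi_i}.$$
Let $c_1=(1+o(1))\bar c$ be a deterministic upper bound for the case $\xi_i=0$. The receiver *flags* a slot if, with integrals over its window,
$$\log z\int dB-(z-1)c_1\int k_+U\,dt\ge(1-\eta)\Theta\ell . \tag{11}$$

In a regular inactive slot, the exponential of the left side is a supermartingale. The slot is therefore flagged with probability at most $e^{-(1-\eta)\Theta\ell}$.

In a regular active slot, the numbers of bindings and unbindings differ by at most $N$. Hence $\mathbb E\int k_+Uc\,dt\le Nk_-\ell+N$. Since $\bar c\to\infty$, this gives $\int U=o(\ell)$ in probability. Both counting martingales have variance $O(\ell)$. So $\int dB$ and $\int k_+Uc\,dt$ both equal $(Nk_-+o(1))\ell$ in probability. The left side of (11) is then $(\Theta+o(1))\ell$, and the slot is flagged with probability $1-o(1)$.

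Put $\rho=e^{-(1-2\eta)\Theta\ell}$. Since $\ell=o(\mu)$, we have $p=o(\rho)$. By Markov's inequality, with probability $1-o(1)$ at most $\rho n$ slots are flagged, and only $o(pn)$ active slots are unflagged.

The decoder looks for a unique codeword with at least $(1-\eta)pn$ active flagged slots. The transmitted codeword qualifies with probability $1-o(1)$. When at most $\rho n$ slots are flagged, an independent codeword qualifies with probability at most $(e\rho/(1-\eta))^{(1-\eta)pn}$. Thus the error vanishes when $\log|\mathcal W|\le(1-4\eta)\Theta pT$. Since $\Theta pT=\theta Nk_-S\log\ell$, letting $\eta\to0$ slowly proves (5). ∎

**Remark 1.** The leading term in (5) does not depend on $r$, $D$, $A$, $k_+$ or $c_0$. The converse also covers piecewise constant emission and receivers that only sample the receptors. Thus the invertibility of the map from emission to concentration, observed in [1], does not transfer the receiver's positive capacity to the planar link.

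For a clearing medium, define
$$\Gamma=\max_{0<p<1}\ \sin^2(\pi p)\,J(c_0+Mp).$$
The logarithm of the maximand has second derivative less than $2/p^2-2\pi^2/\sin^2\pi p<0$, and it is decreasing at $p=1/2$. So the maximizer $p^*$ is unique, and $p^*<1/2$.

**Theorem 2.** *Let the medium be clearing and $c_0>0$. As $N\to\infty$ with all other parameters fixed, both $C(N)$ and $C_{fb}(N)$ equal*
$$\frac{D}{12\pi r^2}\left(\log\frac{\kappa\,\Gamma N}{(\log N)^{5-d}}\right)^{3}+O\big(\log N\,(\log\log N)^2\big). \tag{12}$$
*This rate is achieved by random codes made of independent epochs with law $\mathcal P_{n,p^*}$, where $n$ and $\Delta$ are chosen below.*

*Proof.* Put $L=\log N$, and cut time into epochs of length $\Delta=L^2$. Identify an epoch with $[0,\Delta]$. Write $\langle f\rangle$ for the average over it and $\|f\|$ for the $L^2[0,\Delta]$ norm. Put
$$\omega_k=2\pi k/\Delta,\quad \hat f_k=\langle fe^{-i\omega_kt}\rangle,\quad G_k=G(\omega_k),\quad s_k=r\sqrt{2\omega_k/D}.$$
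Let $n$ and $n'$ be the largest integers with $s_n\le L-14\log L$ and $s_{n'}\le L+14\log L$. Let $m=\lfloor L^3\rfloor$. Then $n\asymp L^4$ and $n'-n=O(L^3\log L)$. For large $N$, (2) gives
$$\min_{0\le k\le n}|G_k|\ge\frac{L^6}{\sqrt N},\qquad\max_{k>n}|G_k|=O\Big(\frac{L^7}{\sqrt N}\Big),$$
$$\sum_{k>n'}|G_k|\le\frac1{\sqrt N},\qquad\sum_{k>m}|G_k|\le\frac1L. \tag{13}$$

Define
$$\Sigma=\sum_{k=1}^n\log\frac{N\Gamma|G_k|^2}{\pi e\,\omega_k},\qquad L_*=\log\frac{\kappa\Gamma N}{L^{5-d}}.$$
We have $s_k=s_n\sqrt{k/n}$ and $n/\Delta=Ds_n^2/(4\pi r^2)$. Summing (3) gives
$$\frac\Sigma\Delta=\frac{Ds_n^2}{4\pi r^2}\Big(L_*-\frac23s_n\Big)+O(L\log L).$$
Since $3s^2L_*-2s^3=L_*^3-(L_*-s)^2(L_*+2s)$, the quantity $\Sigma/\Delta$ has the expansion (12). It suffices to prove that the best rate per epoch is $\Sigma+O(L^3\log^2L)$.

Let $g\circledast x=\sum_kG_k\hat x_ke^{i\omega_kt}$ be the response to the periodic extension of the current epoch's input. On the epoch,
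$$c=c_0+g\circledast x+\zeta,\qquad\zeta(t)=\int_0^\infty g(t+s)y(s)\,ds,\quad|y|\le1. \tag{14}$$
Here $\zeta(t)=O((1+t)^{-1/2})$, so $\langle|\zeta|\rangle=O(1/L)$. By Lemma 2, there is a set $\mathcal N$ of $e^{O(L^3)}$ functions that approximates every such $\zeta$ uniformly within $O(1/N)$.

**Achievability.** Draw the epochs of all codewords independently from $\mathcal P_{n,p^*}$. Put $c^*=c_0+Mp^*$ and $U^\vee=\max(U,Nu_0/2)$. In each epoch after the first, the receiver computes
$$Z_k=\frac1\Delta\int_0^\Delta e^{-i\omega_kt}\,\frac{dB(t)}{k_+U^\vee(t)},\qquad1\le k\le n .$$
These are Fourier coefficients of a truncated Nelson–Aalen estimator [19]. A candidate input $x$ receives the score
$$R(x)=\min_{\eta\in\mathcal N}\sum_{k=1}^n|Z_k-\hat\eta_k-G_k\hat x_k|^2 .$$

Consider first the transmitted codeword. Expectations in this paragraph and the next are conditional on its inputs and outputs before the preceding epoch. By Lemma 1(c), (2) and summation by parts,
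$$\mathbb E\sum_{k\ge1}|G_k\hat x_k|^2=O(\Delta/n)=O(L^{-2}).$$
Hence $\mathbb E\langle|c-c^*|\rangle=O(1/L)$. The stable linear equation for $u$ gives $\mathbb E\langle|u-u^*|\rangle=O(1/L)$, where $u^*=k_-/(k_-+k_+c^*)$. Therefore
$$\mathbb E\langle1/j\rangle=1/J(c^*)+O(1/L).$$

The error $Z_k-\hat c_k$ is a martingale integral plus the $k$th Fourier coefficient of $c(U/U^\vee-1)$. By Proposition 1.3, the martingale integral has variance at most $(\mathbb E\langle1/j\rangle+O(N^{-1/2}))/(\Delta N)$. The same proposition gives $\mathbb P(U\ne U^\vee)=O(1/N)$ at each time. By Bessel's inequality, the second terms have expected sum of squares $O(1/N)$. Since $n/\Delta\asymp L^2$, Minkowski's inequality gives
$$\mathbb ER(x)\le(1-1/L)\,n\beta\qquad\text{for a deterministic }\beta=\frac{1+O(1/L)}{\Delta NJ(c^*)}.$$

Over $q$ scored epochs, the decoder accepts a codeword whose total score is at most $qn\beta$. For fixed $N$, the scores have uniformly bounded second moments. The martingale law of large numbers, applied to even and odd epochs separately, shows that the transmitted codeword is accepted with probability tending to one as $q\to\infty$.

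For any other codeword, the scores are independent given the output. Lemma 1(b) and a Gaussian integral give
$$e^n\,\mathbb Ee^{-R/\beta}\le|\mathcal N|\prod_{k=1}^n\frac{2\pi k}{\sin^2\pi p^*}\cdot\frac{\pi e\beta}{|G_k|^2}=e^{-\Sigma+O(L^3)}.$$
The Chernoff and union bounds show that $\Sigma-O(L^3)$ nats per epoch are achievable.

**Converse with feedback.** We apply Proposition 1.1 to the epochs. With $\gamma\equiv c_0$, the first epoch contributes $O(N\Delta)$, which does not affect the rate as $T\to\infty$. Fix any later epoch. On it, $\mathbb E(U-Nu)^2=O(N)$.

Let $V$ be the space of real trigonometric polynomials of degree at most $n$. Let $\nu=2n+1$ be its dimension and $P$ the orthogonal projection onto it. Volumes in $V$ refer to $\|\cdot\|$.

*Step 1: the prior.* Define
$$\mathcal B=\{P(g\circledast y):-1/L\le y\le1+1/L\},$$
$$\Psi(b)=\langle\log J(c_0+b)\rangle,\qquad\mathcal Z=\int_{\mathcal B}e^{n\Psi(b)}db .$$
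Let $\mathcal N'$ consist of the functions $\eta+2\operatorname{Re}\sum_{n<k\le n'}z_ke^{i\omega_kt}$ with $\eta\in\mathcal N$. Here each $z_k$ has modulus $O(L^7/\sqrt N)$ and lies on a square grid of mesh $1/(n'\sqrt N)$. Then $\log|\mathcal N'|=O(L^3\log^2L)$.

The prior draws $b$ with density $e^{n\Psi}/\mathcal Z$ on $\mathcal B$ and draws $\eta'$ uniformly from $\mathcal N'$. It sets $\gamma=\max(c_0+b+\eta',\,c_0/2)$.

We claim that
$$\log\mathcal Z\le\sum_{k=1}^n\log\frac{2\Gamma|G_k|^2}{\omega_k}+O(L^3\log L). \tag{15}$$
Write $y=(1+2/L)x-1/L$ with $0\le x\le1$. The map $(\hat x_0,\dots,\hat x_n)\mapsto b$ has Jacobian
$$(1+2/L)^\nu\,M\sqrt\Delta\,\prod_{k=1}^n2\Delta|G_k|^2 .$$
Fix $(\hat x_0,\dots,\hat x_m)$, and take $x^\circ$ from Lemma 1(a). By (13), $b=g\circledast x^\circ+O(1/L)$ uniformly. Since $g/M$ is a probability density and $\log J$ is convex,
$$\Psi(b)\le\langle\log J(c_0+Mx^\circ)\rangle+O(1/L)\le\log\Gamma-\langle\log\sin^2\pi x^\circ\rangle+O(1/L).$$
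Also $\Psi=O(1)$, so $n\Psi=(n-m)\Psi+O(L^3)$. By Lemma 1(a), the integral of $e^{n\Psi}$ over $(\hat x_{m+1},\dots,\hat x_n)$ is at most
$$e^{O(L^3)}\prod_{k=1}^{n-m}\frac{\Gamma}{\pi(2k-1)}=e^{O(L^3\log L)}\prod_{k=1}^n\frac\Gamma{2\pi k}.$$
The fixed coordinates range over a set of volume at most $\pi^m$. This proves (15).

*Step 2: the likelihood near the true path.* Let $b_0=P(g\circledast x)$ for the actual input $x$. By (13) and (14), we can choose $\eta'\in\mathcal N'$ so that
$$v_0:=c_0+b_0+\eta'-c=v_1+v_2 .$$
Here $\|v_1\|_\infty=O(1/N)$, and the Fourier coefficients of $v_2$ have deterministic bounds whose sum is $O(N^{-1/2})$.

Let $v\in V$ with $\|v\|\le L^3/\sqrt N$. Every $f\in V$ satisfies $\|f\|_\infty\le\sqrt{\nu/\Delta}\,\|f\|$. So (13) gives $v=g\circledast y$ with $\|y\|_\infty=O(L^{-2})$. Thus $b_0+v\in\mathcal B$, and the corresponding path is $\gamma=c+v_0+v$. By (14) and Proposition 1.4,
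$$n\Psi(b_0+v)\ge n\langle\log j\rangle-O(L^3). \tag{16}$$

Define $\sigma\in V$ by $\int\sigma f\,dt=\int(f/c)\,d\tilde B$ for all deterministic $f\in V$. Put $\vartheta=(1+1/L)^2$. We use the inequalities
$$\log(1+y)\ge y-\tfrac12(1+1/L)y^2\quad\text{for }|y|=o(1/L),$$
$$(v_0+v)^2\le(1+1/L)v^2+(1+L)v_0^2 .$$
They give, simultaneously for all $v$ in the ball,
$$\Lambda(\gamma)-\Lambda(c)\ge\int\sigma v-\frac{\vartheta N}2\int jv^2-\mathcal E, \tag{17}$$
where
$$\mathcal E=\Big|\int\frac{v_0}c\,d\tilde B\Big|+O(L)\int v_0^2\,dB+O(L^6/N)\,\|H\|_{HS}.$$
Here $H_{ab}=\int e_ae_b\,(c^{-2}dB-Nj\,dt)$ in the real orthonormal Fourier basis $(e_a)$ of $V$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

With feedback, $v_0$ need not be predictable, so we bound its integral pathwise. The part $v_1$ contributes $O(\Delta)$ in mean. For $v_2$, use the deterministic coefficient bounds and $\mathbb E|\int e^{i\omega_kt}d\tilde B/c|=O(\sqrt{N\Delta})$. The second term of $\mathcal E$ has mean $O(L\Delta)$. Finally,
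$$c^{-2}dB-Nj\,dt=c^{-2}d\tilde B+k_+c^{-1}(U-Nu)\,dt,$$
so $\mathbb EH_{ab}^2=O(N)$. Altogether, $\mathbb E\mathcal E=O(L^3)$.

*Step 3: integration.* Let $\mathcal A$ be the event $\|\sigma\|^2\le N\nu L$, and put
$$v^*=N^{-1}P(\sigma/j)\,\mathbf 1_{\mathcal A},\qquad\mathcal O=\Big\{f\in V:N\int jf^2\le\nu\Big\}.$$
The ellipsoid $v^*+\mathcal O$ lies in the ball of Step 2. By Lemma 3(a) and Stirling's formula,
$$\log\operatorname{vol}\mathcal O\ge n\log\frac{2\pi e}N-n\langle\log j\rangle-O(L^2). \tag{18}$$

Let $\Xi=N^{-1}\int\sigma^2/j$ and $\psi=\sigma/j-P(\sigma/j)$. Since $\psi\perp\sigma$, on $\mathcal A$ we have
$$\int\sigma v^*=\Xi,\qquad N\int j(v^*)^2=\Xi+N^{-1}\int j\psi^2 .$$
By the symmetry of $\mathcal O$, the average of the right side of (17) over $v^*+\mathcal O$ is at least
$$(1-\vartheta/2)\,\Xi\,\mathbf 1_{\mathcal A}-\vartheta\nu/2-O(\|\psi\|^2/N)-\mathcal E .$$
By Lemma 3(b) and (c), this has expectation at least $-O(L^3)$.

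Restrict the prior to the chosen $\eta'$ and to $b\in b_0+v^*+\mathcal O$, and apply Jensen's inequality. The terms $n\langle\log j\rangle$ in (16) and (18) cancel. By (15), the epoch contributes at most
$$\log|\mathcal N'|+\log\mathcal Z+n\log\frac N{2\pi e}+O(L^3)\le\Sigma+O(L^3\log^2L).$$
Fano's inequality completes the proof. ∎

**Corollary 1.** *In a clearing medium with $c_0>0$, the least number of receptors for which the capacity is at least $R$ equals, as $R\to\infty$,*
$$(1+o(1))\,\frac{\rho^{5-d}e^{\rho}}{\kappa\Gamma},\qquad\rho=\Big(\frac{12\pi r^2R}{D}\Big)^{1/3},$$
*with or without feedback.*

*Proof.* By (12), $(12\pi r^2C/D)^{1/3}=L_*+o(1)$ for either capacity. Solve for $N$. ∎

**Remark 2 (Channel with feedback).** Feedback does not help a single receptor whose input is the concentration [7]. It was noted in [1] that the argument breaks down for $N>1$. For the complete link, feedback leaves the leading term in (5) unchanged. In a clearing medium it saves only a vanishing fraction of the receptors at large rates. We do not claim that $C(N)=C_{fb}(N)$ for finite $N$ in a clearing medium.

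## V. Conclusion

We obtained sharp asymptotics for a peak-limited diffusion link with ligand receptors and a positive background. In the plane without degradation, accumulated molecules force the capacity to zero, and rare bursts attain the leading term of the transmissible information. In a clearing medium, an explicit on–off input attains the capacity as $N\to\infty$, up to a vanishing loss per pulse. The results do not cover zero background, ligand counting noise, or the exact capacity of a clearing medium at fixed $N$.

## Appendix

We use the epoch notation from the proof of Theorem 2.

**Lemma 1.**

(a) *For almost every value of $(\hat x_0,\dots,\hat x_m)$ attained by functions $0\le x\le1$, there is a function $0<x^\circ<1$ with these coefficients for which the attainable values of $(\hat x_{m+1},\dots,\hat x_n)$ form a set of volume*
$$\prod_{k=1}^{n-m}\frac{\exp\langle\log\sin^2\pi x^\circ\rangle}{\pi(2k-1)}.$$

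(b) *Under $\mathcal P_{n,p}$, the vector $(\hat x_1,\dots,\hat x_n)$ has density at most $\prod_{k=1}^n(2\pi k/\sin^2\pi p)$.*

(c) *Under $\mathcal P_{n,p}$, we have $\mathbb E\sum_{k=1}^l|\hat x_k|^2\le2l/n$ for every $l\ge1$.*

*Proof.* Functions $0\le x\le1$ with mean $p\in(0,1)$ correspond to analytic maps $p+2\sum_{k\ge1}\hat x_kz^k$ from the disc into the strip $0<\operatorname{Re}<1$. The function $x$ is the boundary value of the real part. The map
$$\chi(w)=p+\frac1{\pi i}\log\frac{1-e^{-i\pi p}w}{1-e^{i\pi p}w}=p+\frac2\pi\sum_{k\ge1}\frac{\sin k\pi p}{k}\,w^k$$
takes the disc conformally onto this strip. By the Schwarz lemma, $x=\operatorname{Re}\chi(zf_1(z))$ for a unique analytic $f_1$ with $|f_1|\le1$. On the circle, $\operatorname{Re}\chi(w)=\mathbf 1\{|\arg w|<\pi p\}$, in agreement with Definition 2.

Schur's algorithm [15, Sec. 1.3] writes every such $f_1$ in the form (4), with $\alpha_k=f_k(0)$, stopping if some $|\alpha_k|=1$. Every sequence of parameters in the open disc occurs. The coefficient of $z^{k-1}$ in $f_1$ is $\alpha_k\prod_{i<k}(1-|\alpha_i|^2)$ plus a polynomial in the earlier parameters and their conjugates. Hence
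$$\hat x_k=\frac{\sin\pi p}\pi\,\alpha_k\prod_{i<k}(1-|\alpha_i|^2)+\text{a polynomial in }(\alpha_i,\bar\alpha_i)_{i<k}. \tag{19}$$
This map is triangular and injective on the open polydisc. Parameters of modulus one contribute a null set.

Keep $\alpha_1,\dots,\alpha_m$, set $f_{m+1}=0$, and let $x^\circ$ be the resulting function. Put $w=zf_1$. Direct calculation on $|z|=1$ gives
$$\sin\pi x^\circ=\frac{(1-|w|^2)\sin\pi p}{|1-e^{i\pi p}w|\,|1-e^{-i\pi p}w|},\qquad1-|f_k|^2=\frac{(1-|\alpha_k|^2)(1-|f_{k+1}|^2)}{|1+\bar\alpha_kzf_{k+1}|^2}.$$
The logarithms of the denominators average to zero, by the mean value property. Therefore
$$\langle\log\sin\pi x^\circ\rangle-\log\sin\pi p=\langle\log(1-|w|^2)\rangle=\sum_{k\le m}\log(1-|\alpha_k|^2). \tag{20}$$

(a) By (19) and (20), the map $(\alpha_{m+1},\dots,\alpha_n)\mapsto(\hat x_{m+1},\dots,\hat x_n)$ has real Jacobian
$$\big(\pi^{-2}\exp\langle\log\sin^2\pi x^\circ\rangle\big)^{n-m}\prod_{k=m+1}^n(1-|\alpha_k|^2)^{2(n-k)}.$$
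Integrate over the polydisc, using $\int(1-|\alpha|^2)^{2i}d\alpha=\pi/(2i+1)$.

(b) Divide the density in Definition 2 by this Jacobian with $m=0$. The result is the stated bound multiplied by $\prod_k(1-|\alpha_k|^2)\le1$.

(c) For $l>n/2$, use Parseval's identity. Otherwise construct $x^\circ$ with $m=l$. We have $|x^\circ-p|\le2|w|$: this follows from the series for $\chi$ when $|w|\le1/2$, and is trivial otherwise. By (20),
$$2\sum_{k=1}^l|\hat x_k|^2\le4\langle|w|^2\rangle\le-4\sum_{k=1}^l\log(1-|\alpha_k|^2).$$
Finally, $-\mathbb E\log(1-|\alpha_k|^2)=1/(2(n-k+1))\le1/n$. ∎

**Lemma 2.** *There is a set of $e^{O(L^3)}$ functions that approximates every $\zeta$ in (14) within $O(1/N)$, uniformly on $[0,\Delta]$.*

*Proof.* In a clearing medium, $|g(t+s)|=O((1+s)^{-3/2})$ for $|\arg t|\le\pi/6$ and $s\ge0$. So the functions $\zeta$ are analytic and uniformly bounded in this sector. The sector contains the disc with center $t_1>0$ and radius $t_1/2$. On $[t_1,5t_1/4]$, the $k$th Taylor term at $t_1$ is therefore $O(2^{-k})$.

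Keep $O(L)$ terms, and round the coefficients of the powers of $2(t-t_1)/t_1$ to multiples of $1/N$. This gives $e^{O(L^2)}$ approximants on each such interval, and $O(L)$ intervals cover $[1/N,\Delta]$. On $[0,1/N]$ a rounded constant suffices, because $|\zeta'|\le\|g'\|_1$. ∎

**Lemma 3.** *In the converse of Theorem 2, let $P_j$ be the operator $f\mapsto P(jf)$ on $V$. Then:*

(a) $\log\det P_j\le\nu\langle\log j\rangle+O(L^2)$;

(b) $\mathbb E[\Xi\,\mathbf 1_{\mathcal A}]\ge\nu-O(L^3)$;

(c) $\mathbb E\|\psi\|^2=O(NL^3)$.

*Proof.* Let $K(t-s)$ be the periodic kernel of $P$. Then $\int K^2=K(0)=\nu/\Delta=O(L^2)$, and $|K(t)|\le1/(2|t|)$ for $|t|\le\Delta/2$. Also
$$\sigma(t)=\int_0^\Delta K(t-s)\,\frac{d\tilde B(s)}{c(s)}.$$

(a) The operator $P_jP_{1/j}$ has positive eigenvalues, so
$$\log\det(P_jP_{1/j})\le\operatorname{tr}(P_jP_{1/j})-\nu=\frac12\iint K(t-s)^2\,\frac{(j(t)-j(s))^2}{j(t)j(s)}\,ds\,dt .$$
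Since $j$ is Lipschitz, the inner integral is $O(1)$ for $1\le t\le\Delta-1$. It is $O(L^2)$ for the remaining $t$. The total is $O(L^2)$. Jensen's inequality in an orthonormal eigenbasis gives $\log\det P_{1/j}\ge-\nu\langle\log j\rangle$. Subtracting proves (a).

(b) Let $1\le t\le\Delta-1$ and $\delta=1/L$. On $[t-\delta,t+\delta]$, the function $j$ is within a factor $1+O(\delta)$ of $j(t-\delta)$, which is $\mathcal F_{t-\delta}$-measurable. Conditioning on $\mathcal F_{t-\delta}$ and using the martingale isometry gives
$$\mathbb E\frac{\sigma(t)^2}{j(t)}\ge(1-O(\delta))\int_{t-\delta}^{t+\delta}K(t-s)^2\,\mathbb E\frac{k_+U(s)}{c(s)\,j(t-\delta)}\,ds .$$
The last expectation is $N(1+O(\delta))$, because $\mathbb E|U-Nu|=O(\sqrt N)$. Also $\int_{-\delta}^\delta K^2\ge\nu/\Delta-O(L)$. Integrating over $t$ gives $\mathbb E\Xi\ge\nu-O(L^3)$.

Each real Fourier coordinate of $\sigma$ is a martingale integral whose quadratic variation is $O(\Delta^{-1}\int dB)$. The count $\int dB$ is dominated by a Poisson variable of mean $O(N\Delta)$. By the Burkholder–Davis–Gundy inequality, each coordinate has fourth moment $O(N^2)$. Thus $\mathbb E\|\sigma\|^4=O(N^2\nu^2)$, and
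$$\mathbb E[\Xi\,\mathbf 1_{\mathcal A^c}]=O\Big(\frac{\mathbb E\|\sigma\|^4}{N^2\nu L}\Big)=O(L^3).$$

(c) Let $w$ be the Fejér mean of degree $m$ of $1/j$. The Fejér kernel has mass $O(L^{-1/2})$ outside $[-L^{-1/2},L^{-1/2}]$. So $|w-1/j|$ is $O(L^{-1/2})$ on $[1,\Delta-1]$ and $O(1)$ elsewhere, with deterministic constants. Since $\mathbb E\sigma(t)^2=O(NL^2)$,
$$\mathbb E\|(1/j-w)\sigma\|^2=O(NL^3).$$
Only the frequencies $n-m<|k|\le n$ of $\sigma$ contribute to $w\sigma-P(w\sigma)$. Their expected energy is $O(Nm)=O(NL^3)$, and $w$ is bounded. The two estimates prove (c). ∎
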